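\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\st}{\mathsf s}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Gaussian mixture universality for Bayesian neural networks\\ with a Gaussian first layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
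Let $(x_i,y_i)_{i\le n}$ be drawn independently from a law $P$ with finitely many labels and sub-Gaussian inputs on the sphere of radius $\sqrt p$. Consider predictors $\hat y(x)=\varphi_\omega(Wx/|x|)$. The first layer $W$ has any width and a standard Gaussian prior. The rest of the network, $\varphi_\omega$, is any random function with boundedly many outputs and bounded mean squared gradient. We study their Gibbs posteriors for bounded Lipschitz losses, with $n$ proportional to $p$. Our main result is that for every $\eps>0$ and all large $p$ there is one Gaussian mixture, with a number of components bounded independently of $p$ and $P$, on which all these networks have the same free energy as on $P$ up to $\eps$. No central limit theorem or cluster structure is assumed of $P$. We also show that on this mixture the network can be replaced by a generalized linear model with boundedly many indices and a bias for each component. It follows that Bayesian learning curves, averaged over windows of sample sizes, are universal. So are test errors and joint statistics of ensembles when the limiting free energy is differentiable. The mixture need not match the moments of the label classes, and our bound on its size is not explicit.
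\end{abstract}

\section{Introduction}

Many solvable models of high-dimensional learning rest on two simplifications. The data are replaced by a Gaussian mixture, and the learner by a \emph{generalized linear model} (GLM), that is, a predictor which depends on a fixed number of linear projections of its input. Exact asymptotics are then available in many cases \cite{loureiro,ccgm}. How much do these simplifications lose?

Dandi, Stephan, Krzakala, Loureiro and Zdeborov\'a \cite{dandi} addressed the first one. They proved that a GLM has the same free energy and training error on a finite mixture as on the Gaussian mixture with the same class means and covariances. Their hypothesis is that, within each class, the projection on every admissible weight vector is asymptotically Gaussian. As they point out, the value of such a result is that finitely many Gaussians suffice, far fewer than are needed to approximate the data density.

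Two restrictions remain. First, the central limit hypothesis has been verified for few data models, and it can fail. Second, the learner must be a GLM. This looks essential: the first layer of a wide network computes enough projections to recover its input, so they are not jointly Gaussian unless the data are.

We show that both restrictions can be lifted for Bayesian learning with an isotropic Gaussian prior on the first layer. Throughout, inputs are normalized, losses are bounded and Lipschitz, and the part of the network above the first layer has boundedly many outputs and bounded mean squared gradient. Our \textbf{main contributions} are the following.
\begin{itemize}[wide=1pt]
\item Every sub-Gaussian law on the sphere, with arbitrary labels from a finite set, has an equivalent Gaussian mixture in the regime $n\asymp p$. Its size is bounded in terms of the accuracy and the constants in the assumptions. The same mixture gives the free energy of every such network, for every such loss (Theorem~\ref{thm:main}).
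\item We deduce the universality of the Bayesian learning curve, averaged over a window of sample sizes, and of the training error at most temperatures. Test errors and joint statistics of ensembles follow under a differentiability condition of the kind used in \cite{dandi} (Corollary~\ref{cor:obs}).
\item On any fixed inputs whose Gram matrix has bounded operator norm, every such network is equivalent to a function of boundedly many independent Gaussian processes with monomial kernels (Theorem~\ref{thm:net}). On sub-Gaussian data with $n\asymp p$ it reduces further to a GLM on the Gaussian mixture (Theorem~\ref{thm:glm}).
\end{itemize}
In this setting, then, the two simplifications lose arbitrarily little at the level of the free energy. Our results do not contain those of \cite{dandi}, which allow general priors, unbounded losses and minimization.

\paragraph{Related work ---}
Gaussian equivalence for GLMs was developed in \cite{goldt,hulu,ms} and extended to mixtures in \cite{dandi}. For Gram matrices of generated data it goes back to \cite{seddik}. Matching moments can give wrong predictions \cite{pesce,mailiao}. Recent work repairs this by keeping a low-dimensional non-Gaussian part of the data, for random features with quadratic scaling \cite{wen} and for convex risk minimization under concentration or Poincar\'e assumptions \cite{yaakoubi,zhang}. Our mixture also keeps such a part. In all these papers the learner is linear in fixed features, or has boundedly many indices.

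For Bayesian networks in the proportional regime, kernel renormalization was derived for linear networks in \cite{lisomp}, and under Gaussian or Wishart ans\"atze for nonlinear ones in \cite{pacelli,baglioni}. A reduction of deep networks to a GLM was conjectured in \cite{cui} and proved in \cite{camilli}, which is the closest rigorous result we know of. It treats Gaussian inputs, multilayer perceptrons with smooth odd activations, and labels produced by a teacher drawn from the prior. It gives rates and an explicit GLM, which we do not. We need no teacher, no Gaussian inputs and no layered structure above $W$.

One ingredient of our proof is the decomposition of Gaussian polynomials into nearly Gaussian ones \cite{kane,deservedio,jones}. What we add to it is a Gaussian approximation that remains valid under changes of measure of size $e^{O(n)}$.

\section{Setting and motivation}

The training data $(x_i,y_i)\in\R^p\times\mathcal Y$, $i\le n$, are independent with law $P$. The label may depend on the input in any way. A \emph{network} is a random predictor
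\begin{equation}\label{eq:net}
\hat y(x)=\varphi_\omega\big(Wx/|x|\big)\in\R^d .
\end{equation}
Under the prior, $W\in\R^{N\times p}$ has independent $\cN(0,1)$ entries. The parameter $\omega$ collects all other weights. It is independent of $W$ and has an arbitrary law $\pi$. The width $N$ is arbitrary.

Given a training loss $\ell$ and a test metric $\ell'$, write
\[
\widehat\cR_n=\frac1n\sum_{i=1}^n\ell(\hat y(x_i),y_i),\qquad
\cR_P=\E_{(x,y)\sim P}\,\ell'(\hat y(x),y).
\]
The Gibbs posterior has density proportional to $e^{-n\widehat\cR_n}$ with respect to the prior of $(\omega,W)$, so all layers are learned. We write $\langle\cdot\rangle$ for its expectation. The inverse temperature is absorbed in $\ell$. Following \cite{dandi}, we couple the test metric to the free energy:
\begin{equation}\label{eq:free}
f_{n,s}(P)=-\frac1n\log\E_{\omega,W}\exp\big(-n\widehat\cR_n-ns\,\cR_P\big),\qquad s\in[-1,1].
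\end{equation}

\paragraph{Applications of interest ---}
The assumptions of Section~\ref{sec:main} cover the following cases.
\begin{enumerate}[wide=1pt]
\item \emph{Generated data.} Let $x=\sqrt p\,\Psi(z,y)/|\Psi(z,y)|$, where $z$ is standard Gaussian and each $\Psi(\cdot,y)$ has bounded Lipschitz constant, bounded mean and mean squared norm of order $p$. Then $x$ is sub-Gaussian, by Gaussian concentration. So is a mixture of any number of such laws.
\item \emph{Deep networks.} Any uniformly Lipschitz family $\varphi_\omega$ is allowed, whatever its depth, widths and connections. This includes the usual multilayer perceptron of fixed depth, with Lipschitz activations, hidden widths proportional to $p$ and Gaussian weights of variance $1/\text{fan-in}$. Indeed, for any $A$ its upper weight matrices have bounded operator norms outside an event of prior probability $e^{-An}$. For $A$ large, removing that event changes \eqref{eq:free} by $o(1)$.
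\item \emph{Ensembles.} Take a fixed number of independent posterior samples on the same data, possibly from different networks and losses. Together they form one posterior sample of a network \eqref{eq:net}: stack the first layers, concatenate the outputs and add the losses. Then $\ell'$ can measure the error of their average, or their disagreement.
\end{enumerate}

\paragraph{Universality ---}
A \emph{Gaussian mixture} $Q$ draws a component $j$ from a finite set, and returns an input $g\sim\cN(\mu_j,S_j)$ with a label determined by $j$. The covariances may be singular. We look for a mixture of bounded size, depending on $P$ but not on the learner, such that $f_{n,s}(P)\simeq f_{n,s}(Q)$. In $f_{n,s}(Q)$ both the training and the test data come from $Q$.

\section{Main results}\label{sec:main}

All assumptions involve one constant $L\ge1$. A random vector $v$ is \emph{$L$-sub-Gaussian} if $\E e^{\theta\cdot v}\le2e^{L^2|\theta|^2/2}$ for all $\theta$. It need not be centered.

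\begin{assump}[Data]\label{a:data}
Under $P$, the input $x$ is $L$-sub-Gaussian and $|x|^2=p$. There are at most $L$ labels.
\end{assump}

\begin{assump}[Network]\label{a:net}
The map $(\omega,h)\mapsto\varphi_\omega(h)$ is measurable. Each $\varphi=\varphi_\omega:\R^N\to\R^d$ is locally Lipschitz, with $d\le L$ and $\E_{h\sim\cN(0,I_N)}\|\nabla\varphi(h)\|_F^2\le L^2$.
\end{assump}

\begin{assump}[Losses]\label{a:loss}
The functions $\ell,\ell':\R^d\times\mathcal Y\to[-L,L]$ are $L$-Lipschitz in their first argument.
\end{assump}

No convexity is needed. An example of a loss is the negative log-likelihood of a softmax model with a fixed positive rate of uniform label noise.

\subsection{Universality of Gaussian mixtures}

\begin{theorem}[Universality of the free energy]\label{thm:main}
For all $L\ge1$ and $\eps>0$ there are $K_\star$ and $p_0$ with the following property. Let $p\ge p_0$ and let $P$ satisfy Assumption~\ref{a:data}. There is a Gaussian mixture $Q$ with at most $K_\star$ components such that
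\[
\E\,|f_{n,s}(P)-f_{n,s}(Q)|\le\eps
\]
for all networks and losses satisfying Assumptions~\ref{a:net} and~\ref{a:loss}, all $s\in[-1,1]$ and all $n\in[p/L,Lp]$. The expectation is over two independent training sets.
\end{theorem}

The order of the quantifiers matters. Matching one free energy with some mixture would say little, but here $Q$ is chosen before the network, the prior $\pi$, the losses and the sample size.

\paragraph{Proof sketch ---}
The posterior has density $e^{O(n)}$ with respect to the prior. Moving one direction of $W$ to a prescribed place costs $e^{\Theta(p)}$. One therefore expects that only boundedly many directions are learned, and that the rest of the network acts as a Gaussian process. Theorem~\ref{thm:net} makes this precise without reference to an architecture. On sub-Gaussian data the Gaussian processes collapse to noise and biases, which leaves a GLM. Proposition~\ref{prop:mix} then supplies one mixture for all GLMs of that size.

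\subsection{Learning curves and posterior expectations}

Let $\mathrm{err}_n(P)=-\E\log\langle e^{-\ell(\hat y(x),y)}\rangle$, where $(x,y)$ is a fresh sample and the posterior uses $n$ samples. If $e^{-\ell}$ is a likelihood, this is the test cross-entropy of the Bayesian predictive distribution. Let $\mathrm{train}_{n,\beta}(P)$ be the value of $\E\langle\widehat\cR_n\rangle$ for the posterior with density proportional to $e^{-\beta n\widehat\cR_n}$.

\begin{corollary}\label{cor:obs}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For $p/L\le n_1<n_2\le Lp$,
\[
\Big|\frac1{n_2-n_1}\sum_{n=n_1}^{n_2-1}\big(\mathrm{err}_n(P)-\mathrm{err}_n(Q)\big)\Big|\le\frac{2\eps\,n_2}{n_2-n_1}.
\]
\item $\int_0^1|\mathrm{train}_{n,\beta}(P)-\mathrm{train}_{n,\beta}(Q)|\,d\beta\le8\sqrt{L\eps}$.
\item Take a sequence of problems with $L$ fixed and $p\to\infty$, and mixtures $Q$ of accuracy $\eps_p\to0$. Their sizes may grow arbitrarily slowly. Suppose that $\E f_{n,s}(Q)$ converges, for $s$ near $0$, to a function $q(s)$ differentiable at $0$. Then $\E\langle|\cR_P-q'(0)|\rangle\to0$, and likewise for $Q$.
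\end{enumerate}
\end{corollary}

Parts (a) and (b) need neither the existence nor the differentiability of a limit.

\subsection{Reduction of networks to generalized linear models}

Given degrees $q_1,\dots,q_k\ge1$, let $\zeta_1,\dots,\zeta_k$ be independent centered Gaussian processes on the unit sphere with
\[
\E\,\zeta_a(\bar x)\zeta_a(\bar x')=(\bar x\cdot\bar x')^{q_a}.
\]
Thus $\zeta_a$ is a linear function of the features $\bar x^{\otimes q_a}$ with Gaussian weights, and $\psi(\zeta(\bar x))$ is a GLM on polynomial features. The next result involves no data distribution.

\begin{theorem}[Gaussian equivalence for networks]\label{thm:net}
For all $L\ge1$ and $\eps>0$ there is an integer $m$ with the following property. To each $\varphi$ as in Assumption~\ref{a:net} one can associate $k\le m$ degrees $q_a\le m$ and a $C^2$ function $\psi:\R^k\to\R^d$, constant outside the ball of radius $m$ and with first two derivatives bounded by $m$, such that
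\[
\Big|\log\E_W\,e^{-\sum_i\ell_i(\varphi(W\bar x_i))}-\log\E_\zeta\,e^{-\sum_i\ell_i(\psi(\zeta(\bar x_i)))}\Big|\le\eps n .
\]
This holds for all $n$ and $p$, all unit vectors $\bar x_1,\dots,\bar x_n\in\R^p$ whose Gram matrix has operator norm at most $L$, and all $L$-Lipschitz $\ell_i:\R^d\to[-L,L]$.
\end{theorem}

\begin{theorem}[Reduction to a GLM on a Gaussian mixture]\label{thm:glm}
In Theorem~\ref{thm:main} one can choose, along with $Q$, an integer $m=m(L,\eps)$ and a centered Gaussian family $b=(b_j)$ of vectors in $\R^m$, indexed by the components of $Q$, such that the following holds. To each $\varphi$ as in Assumption~\ref{a:net} corresponds an $m$-Lipschitz map $\psi:\R^{3m}\to\R^d$. Define
\[
\ell_\varphi(u,b_j,y)=-\log\E_{e,e'}\exp\big(-\ell(\psi(u,b_j+e,e'),y)\big),
\]
where $e,e'\sim\cN(0,I_m)$ are independent. Let $(g_i,\tilde y_i)$ be samples from $Q$ with components $j_i$, and let $\Theta\in\R^{p\times m}$ have independent $\cN(0,1/p)$ entries. Then, for $n\in[p/L,Lp]$,
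\[
\Big|\log\E_W\,e^{-\sum_i\ell(\varphi(Wx_i/|x_i|),y_i)}-\log\E_{\Theta,b}\,e^{-\sum_i\ell_\varphi(\Theta^\top g_i,b_{j_i},\tilde y_i)}\Big|\le n\Delta ,
\]
where $\Delta$ depends only on the two data sets and $\E\Delta\le\eps$.
\end{theorem}

Since $\Delta$ does not depend on $\varphi$, learning the upper layers amounts to learning the link $\psi$. The biases come from the processes of degree two. They are the mechanism by which a wide network can use differences between the bulk covariances of the classes.

\paragraph{Proof sketch ---}
We approximate $\varphi$ by $\psi(\xi_1,\dots,\xi_k)$, where each $\xi_a$ is a linear form or a polynomial whose Hessian is typically small in operator norm. Then we interpolate between $\xi(W\bar x_i)$ and $\zeta(\bar x_i)$. The error involves inner products of gradients of the $\xi_a$, evaluated under the posterior. Because the Hessians are small, these inner products concentrate faster than $e^{-An}$ for any given $A$, and the posterior cannot move them.

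\subsection{Construction of the mixture}

A \emph{clustering} is a measurable function $c=c(x,y)$ that takes finitely many values and determines $y$. We write $\rho_c>0$ for the probability of a cluster and $\Sigma_c=\E[xx^\top\mid c]$. For a pair $(v,c)$ with independent copies $(v_i,c_i)$, and losses $\ell_i$, let
\[
Z(v)=\E_\Theta\exp\Big(-\sum_{i\le n}\ell_i(\Theta^\top v_i,c_i)\Big),
\]
where $\Theta\in\R^{p\times k}$ has independent $\cN(0,1/p)$ entries.

\begin{proposition}\label{prop:mix}
For all $L,B\ge1$ and $\eps>0$ there are $K_\star$ and $p_0$ such that, for $p\ge p_0$, each $P$ satisfying Assumption~\ref{a:data} has a clustering $c$ and a Gaussian mixture $g$ with the following properties. The mixture has at most $K_\star$ components. Each is attached to a cluster, and $c$ has the same law in both models. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $g$ is $3L$-sub-Gaussian and $\Pb\big(\big||g|^2/p-1\big|>\eps\big)\le K_\star/p^2$;
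\item $\E(v^\top Av-\tr A\Sigma_c)^2\le\eps^2p\|A\|_F^2$ for all $A\in\R^{p\times p}$ and $v\in\{x,g\}$;
\item $|\E\log Z(x)-\E\log Z(g)|\le\eps p$ whenever $k\le B$, $n\le Bp$, and the $\ell_i(\cdot,c)$ are bounded by $B$ and $B$-Lipschitz.
\end{enumerate}
\end{proposition}

\paragraph{Proof sketch ---}
We first cluster the data so that quadratic forms nearly concentrate in each cluster. The failure of Gaussian integration by parts is then described by a set of vectors, and we show that this set has a net of size $e^{\delta p}$ with $\delta$ small. Directions nearly orthogonal to it obey the conditional central limit theorem that \cite{dandi} assumes. Each $\Theta$ therefore splits into a Gaussian part and a part taken from a list of small exponential size. The latter matters only through its norm and the law of its projections. These range over a compact set, so boundedly many representatives suffice. The means of the mixture encode the representatives, and its covariances encode the bulk of the $\Sigma_c$.

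\section{Conclusion}

With normalized sub-Gaussian inputs, bounded Lipschitz losses and $n\asymp p$, a Bayesian network with a Gaussian first layer and bounded mean squared gradient has, to any fixed accuracy, the free energy of a GLM on a finite Gaussian mixture. Our proof uses compactness and gives no explicit bound on the size of either object. It does not cover convolutional first layers, empirical risk minimization over wide layers, or the regime $n\gg p$. These questions remain open here.

\begin{thebibliography}{99}\small
\bibitem{afks} N. Alon, E. Fischer, M. Krivelevich, M. Szegedy. Efficient testing of large graphs. \emph{Combinatorica}, 2000.
\bibitem{baglioni} P. Baglioni, C. Keup, V. Zimbardo, R. Pacelli, A. Vezzani, R. Burioni, P. Rotondo. Kernel renormalization in Bayesian deep neural networks: the equivalent Wishart ansatz in the proportional regime. arXiv:2605.29684.
\bibitem{ccgm} F. Camilli, P. Contucci, F. Gerace, E. Mingione. Free energy of single-layer neural networks: general bounds beyond convexity and an exact Gaussian-mixture formula. arXiv:2612.04281.
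\bibitem{camilli} F. Camilli, D. Tieplova, E. Bergamin, J. Barbier. Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. arXiv:2505.03577.
\bibitem{chatterjee} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 2009.
\bibitem{cdp} W.-K. Chen, N. Dafnis, G. Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.}, 2015.
\bibitem{cbg} R. Couillet, F. Benaych-Georges. Kernel spectral clustering of large dimensional data. \emph{Electron. J. Stat.}, 2016.
\bibitem{cui} H. Cui, F. Krzakala, L. Zdeborov\'a. Bayes-optimal learning of deep random networks of extensive-width. arXiv:2302.00375.
\bibitem{dandi} Y. Dandi, L. Stephan, F. Krzakala, B. Loureiro, L. Zdeborov\'a. Universality laws for Gaussian mixtures in generalized linear models. arXiv:2302.08933.
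\bibitem{deservedio} A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. \emph{STOC}, 2014.
\bibitem{df} P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.}, 1984.
\bibitem{elkaroui} N. El Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.}, 2010.
\bibitem{eldan} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.}, 2018.
\bibitem{fk} A. Frieze, R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.
\bibitem{goldt} S. Goldt, B. Loureiro, G. Reeves, F. Krzakala, M. M\'ezard, L. Zdeborov\'a. The Gaussian equivalence of generative models for learning with shallow neural networks. \emph{MSML}, 2021.
\bibitem{hulu} H. Hu, Y. M. Lu. Universality laws for high-dimensional learning with random features. \emph{IEEE Trans. Inform. Theory}, 2023.
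\bibitem{jones} C. Jones. Regularity lemma for Gaussian polynomials. arXiv:2610.16180.
\bibitem{kane} D. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. \emph{FOCS}, 2012.
\bibitem{lisomp} Q. Li, H. Sompolinsky. Statistical mechanics of deep linear neural networks: the backpropagating kernel renormalization. \emph{Phys. Rev. X}, 2021.
\bibitem{loureiro} B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, L. Zdeborov\'a. Learning Gaussian mixtures with generalized linear models: precise asymptotics in high-dimensions. \emph{NeurIPS}, 2021.
\bibitem{mailiao} X. Mai, Z. Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. \emph{ICLR}, 2025.
\bibitem{ms} A. Montanari, B. Saeed. Universality of empirical risk minimization. \emph{COLT}, 2022.
\bibitem{np} I. Nourdin, G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
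\bibitem{npv} I. Nourdin, G. Peccati, F. Viens. Comparison inequalities on Wiener space. \emph{Stochastic Process. Appl.}, 2014.
\bibitem{pacelli} R. Pacelli, S. Ariosto, M. Pastore, F. Ginelli, M. Gherardi, P. Rotondo. A statistical mechanics framework for Bayesian deep neural networks beyond the infinite-width limit. \emph{Nat. Mach. Intell.}, 2023.
\bibitem{pesce} L. Pesce, F. Krzakala, B. Loureiro, L. Stephan. Are Gaussian data all you need? The extents and limits of universality in high-dimensional generalized linear estimation. \emph{ICML}, 2023.
\bibitem{seddik} M. Seddik, C. Louart, M. Tamaazousti, R. Couillet. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. \emph{ICML}, 2020.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wen} G. Wen, H. Hu, Y. M. Lu, Z. Fan, T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it: non-universal behavior of random features with quadratic scaling. Preprint, 2025.
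\bibitem{yaakoubi} C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.
\bibitem{zhang} T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.
\end{thebibliography}

\appendix
\section{Proofs of the main results}

\subsection{Notation}

From now on $|\cdot|$ is the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\|\cdot\|$ is the operator norm. We write $\Gamma^{\circ q}$ for an entrywise power and $\Pi_\cV$ for an orthogonal projection. The set $\cV^k$ consists of the $p\times k$ matrices with columns in $\cV$. The letters $h$ and $z$ denote standard Gaussian vectors. Constants $C$ may change from line to line. They never depend on $n$, $p$, $N$ or $P$.

\subsection{Tools from the literature}

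\paragraph{Changes of measure}
If a probability measure $\nu$ has density at most $e^a$ with respect to the reference measure, Jensen's inequality gives
\begin{equation}\label{eq:ent}
\E_\nu X\le\lambda^{-1}\big(a+\log\E e^{\lambda X}\big),\qquad\lambda>0 .
\end{equation}
In particular, if $\E e^{\lambda X_j}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$ and all $j\le J$, then
\begin{equation}\label{eq:max}
\E_\nu\max_{j\le J}|X_j|\le\sigma\sqrt{2(a+\log2J)} .
\end{equation}
The hypothesis holds for centered $\sigma$-Lipschitz functions of a standard Gaussian vector. By McDiarmid's inequality, it also holds for centered functions of $n$ independent variables with differences bounded by $2\sigma/\sqrt n$. Finally, if $\nu_X$ has density proportional to $e^X$, convexity gives
\begin{equation}\label{eq:cmp}
|\log\E e^X-\log\E e^{X'}|\le\max\big(\E_{\nu_X}|X-X'|,\ \E_{\nu_{X'}}|X-X'|\big).
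\end{equation}

\paragraph{Gaussian H\"older inequality}
Let $\bar x_1,\dots,\bar x_n$ be unit vectors whose Gram matrix $\Gamma$ satisfies $\|\Gamma\|\le\Lambda$, and put $h_i=W\bar x_i$. The joint covariance of the $h_i$ is at most $\Lambda I$. By \cite[Theorem~1]{cdp}, a form of the Brascamp--Lieb inequality, all measurable $u_i\ge0$ satisfy
\begin{equation}\label{eq:bl}
\E\prod_iu_i(h_i)\le\prod_i\big(\E\,u_i(h)^\Lambda\big)^{1/\Lambda}.
\end{equation}
Also $\|\Gamma^{\circ q}\|\le\Lambda$ for all $q\ge1$, by the Schur product theorem.

\paragraph{Wiener chaos}
We use the following facts from \cite[Chapter~2]{np}. The elements of the $q$-th chaos are the $\xi=I_q(T)$ with $T$ a symmetric $q$-tensor, and $\E\xi^2=q!\,|T|^2$. For a general tensor, $I_q$ acts on its symmetrization. The product formula reads
\[
I_q(T)I_{q'}(T')=\sum_{r=0}^{q\wedge q'}r!\binom qr\binom{q'}rI_{q+q'-2r}(T\otimes_rT'),
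\]
where $\otimes_r$ contracts $r$ indices. By hypercontractivity, the $L^2$ and $L^4$ norms of polynomials of bounded degree are equivalent, uniformly in $N$. Integration by parts reads $\E[\xi G]=q^{-1}\E[\nabla\xi\cdot\nabla G]$. For $\xi'$ in any chaos, $\E\,\xi(h_i)\xi'(h_j)=\Gamma_{ij}^q\,\E\,\xi(h)\xi'(h)$.

\paragraph{Sub-Gaussian vectors}
If $v\in\R^p$ is $L$-sub-Gaussian, then $\E|\theta\cdot v|^r\le C_r(L|\theta|)^r$. The Gram matrix of $n$ independent copies has operator norm at most $CL^2(n+p)$ with probability at least $1-e^{-p}$, by the usual net argument \cite[Chapters~2 and~4]{vershynin}.

\subsection{Proof of Theorem~\ref{thm:net}}

We keep the notation $\Gamma,\Lambda,h_i$. The first lemma says that an event which is rare under the prior affects few samples under any posterior.

\begin{lemma}\label{lem:rare}
Let $u:\R^N\to[0,1]$ satisfy $\E u(h)\le\kappa<1$. Let $\nu$ have density at most $e^{an}$ with respect to the joint law of $W$ and any auxiliary variables. Then
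\[
\E_\nu\frac1n\sum_iu(h_i)\le\frac{\Lambda a+1}{\log(1/\kappa)}.
\]
\end{lemma}

\begin{proof}
Take $\lambda=\Lambda^{-1}\log(1/\kappa)$. Then $\E e^{\Lambda\lambda u(h)}\le1+\kappa e^{\Lambda\lambda}=2$. Apply \eqref{eq:bl} and \eqref{eq:ent}.
\end{proof}

Call $I_q(T)$ \emph{$\eta$-flat} if, for each $0<r<q$, the tensor $T$ has operator norm at most $\eta$ as an $N^r\times N^{q-r}$ matrix. Linear forms are always flat. For $\eta$-flat $I_q(T)$ and any tensor $T'$,
\begin{equation}\label{eq:contr}
|T\otimes_rT'|\le\eta\,|T'|,\qquad0<r<q .
\end{equation}
The next lemma is a version of the decompositions in \cite{kane,deservedio}. The ultraproduct argument is that of \cite{jones}; we include it to obtain the form we need.

\begin{lemma}\label{lem:reg}
Given $L$, $\kappa>0$ and a function $\eta:\mathbb N\to(0,1)$, there is $m_0$ such that each $\varphi$ as in Assumption~\ref{a:net} satisfies $\E|\varphi(h)-\psi(\xi(h))|\le\kappa$, where, for some $m\le m_0$:
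\begin{itemize}
\item $\xi=(\xi_1,\dots,\xi_k)$ consists of $k\le m$ orthonormal $\eta(m)$-flat chaos elements, of degrees between $1$ and $m$;
\item $\psi$ is $C^2$, is constant outside the ball of radius $m$, and has first two derivatives bounded by $m$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that, for every $j$, some $\varphi_j$ on $\R^{N_j}$ violates the claim with $m_0=j$. We may take $\E\varphi_j=0$ and $d=\lfloor L\rfloor$. Fix a non-principal ultrafilter and take all limits along it. Let $\mathcal H_q$ be the space of $L^2$-bounded sequences of polynomials of degree at most $q$ on $\R^{N_j}$, modulo null sequences. With the limiting $L^2$ inner product it is a Hilbert space. Call a sequence $(I_q(T_j))_j$ flat if its terms are $\eta_j$-flat with $\lim\eta_j=0$. The flat sequences of a given degree form a linear space. Let $\mathcal A_q\subseteq\mathcal H_q$ be the closed span of the constants and of the products of flat sequences with total degree at most $q$.

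We show by induction that $\mathcal A_q=\mathcal H_q$. This is clear for $q\le1$. Let $0<r<q$. By hypercontractivity, multiplication $\mathcal H_r\times\mathcal H_{q-r}\to\mathcal H_q$ is continuous. By induction, $\mathcal A_q$ therefore contains $\mathcal H_{q-1}$ and every $(I_r(A_j)I_{q-r}(A'_j))_j$ with $A_j,A'_j$ bounded. By the product formula it contains $(I_q(A_j\otimes A'_j))_j$. An element orthogonal to $\mathcal A_q$ thus has the form $(I_q(T_j))_j$, with $\lim\langle T_j,A_j\otimes A_j'\rangle=0$ for all such $r,A_j,A'_j$. Taking top singular vectors shows that it is flat. So it lies in $\mathcal A_q$, and is zero.

The chaos components of $\varphi_j$ of degree above $q$ have total squared norm at most $L^2/q$. Hence there are finitely many flat sequences $\xi_{1,j},\dots,\xi_{k,j}$ and one polynomial map $\psi_0$ with
\[
\lim\E|\varphi_j-\psi_0(\xi_{1,j},\dots,\xi_{k,j})|^2<\kappa^2/4 .
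\]
After a change of basis in each degree, these sequences are orthonormal. By Gram--Schmidt we make them exactly orthonormal for a set of $j$ in the ultrafilter, which changes them by null sequences. Multiply $\psi_0$ by a smooth cutoff equal to one on a large ball. Since $\E|\xi|^2=k$ and $\E|\psi_0(\xi)|^2$ is bounded in $j$, this costs less than $\kappa/2$ in $L^1$. Choose $m$ larger than $k$, the degrees, the radius of the support and the derivative bounds. The claim then holds for $\varphi_j$ with this $m$ for infinitely many $j$, a contradiction.
\end{proof}

The next lemma is the main step. It uses interpolation on Wiener space as in \cite{npv}, and the idea from \cite{chatterjee} that a small Hessian forces Gaussian behavior. Write $\zeta_i=\zeta(\bar x_i)\in\R^k$.

\begin{lemma}\label{lem:ge}
Given $m,B,\Lambda$ and $\eps>0$, there is $\eta>0$ with the following property. Let $\xi_1,\dots,\xi_k$, $k\le m$, be orthonormal $\eta$-flat chaos elements of degrees $q_a\le m$. Let $F_i\in C^2(\R^k)$ be bounded by $B$ together with their first two derivatives. If $\|\Gamma\|\le\Lambda$, then
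\[
\big|\log\E e^{\sum_iF_i(\xi(h_i))}-\log\E e^{\sum_iF_i(\zeta_i)}\big|\le\eps n .
\]
\end{lemma}

\begin{proof}
Constants depend on $m,B,\Lambda$ only, and $o(1)$ refers to $\eta\to0$. Write $\xi_a=I_{q_a}(T_a)$, so that $|T_a|\le1$.

\emph{Step 1: a cutoff.} By the product formula, $\nabla\xi_a\cdot\nabla\xi_b$ is a linear combination of the $I_{q_a+q_b-2r}(T_a\otimes_rT_b)$ with $r\ge1$. Its constant term is $q_a\delta_{ab}$. Every other term has $r<\max(q_a,q_b)$, so \eqref{eq:contr} gives
\[
\E(\nabla\xi_a\cdot\nabla\xi_b-q_a\delta_{ab})^2\le C\eta^2 .
\]
For $2\le r\le q_a$, view $M=\nabla^r\xi_a(h)$ as an $N\times N^{r-1}$ matrix. The chaos expansion of $MM^\top$ involves only the contractions $T_a\otimes_{r'}T_a$ with $r-1\le r'\le q_a-1$. Hence $\E\|M\|^4\le\E|MM^\top|^2\le C\eta^2$.

Let $G\subseteq\R^N$ be the set on which all the $\|\nabla^r\xi_a\|$, $r\ge2$, and all the $|\nabla\xi_a\cdot\nabla\xi_b-q_a\delta_{ab}|$ are at most $\eta^{1/4}$. It has probability at least $1-C\eta$. Put
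\[
R=\tfrac18\log(1/\eta),\qquad\chi=\big(1-\dist(\cdot,G)/R\big)_+ .
\]
By Taylor's formula, a displacement of length at most $R$ from a point of $G$ changes $\nabla\xi_a$ by at most $\eta^{1/4}e^R=\eta^{1/8}$, and leaves $\|\nabla^2\xi_a\|\le\eta^{1/8}$. So on the support of $\chi$,
\begin{equation}\label{eq:good}
|\nabla\xi_a|\le C,\qquad|\nabla\xi_a\cdot\nabla\xi_b-q_a\delta_{ab}|\le C\eta^{1/8}.
\end{equation}
Moreover, the vector field $\chi\nabla\xi_a$ is bounded by $C$ and $(C/R)$-Lipschitz on $\R^N$.

\emph{Step 2: concentration of gradients.} Write $\chi_i=\chi(h_i)$. For $\lambda\in[-B,B]^n$ define
\[
Y_a(\lambda)=\sum_i\lambda_i\chi_i\nabla\xi_a(h_i)\bar x_i^\top\in\R^{N\times p}.
\]
For all vectors $w_i$ and matrices $A$,
\begin{equation}\label{eq:frame}
\Big|\sum_iw_i\bar x_i^\top\Big|^2\le\Lambda\sum_i|w_i|^2,\qquad\sum_i|A\bar x_i|^2\le\Lambda|A|^2 .
\end{equation}
Therefore $Y_a(\lambda)$ is bounded by $C\sqrt n$ and is a $(C/R)$-Lipschitz function of $W$. It follows that $\langle Y_a(\lambda),Y_b(\lambda')\rangle$ is $(C\sqrt n/R)$-Lipschitz.

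Without the factors $\chi_i$, the matrix $Y_a(\lambda)$ would be the gradient of $\sum_i\lambda_i\xi_a(h_i)$, which lies in the $q_a$-th chaos of $W$. The inner product would then have mean $q_a\delta_{ab}\lambda^\top\Gamma^{\circ q_a}\lambda'$. By \eqref{eq:frame}, those factors change $Y_a(\lambda)$ in mean square by at most $Cn\,\E[(1-\chi)^2|\nabla\xi_a|^2]\le Cn\sqrt\eta$. So they change the mean by $o(1)n$.

A bilinear form on $[-B,B]^n\times[-B,B]^n$ attains its largest absolute value at one of $4^n$ vertices. By \eqref{eq:max}, every $\nu$ with density at most $e^{2Bn}$ thus satisfies
\begin{equation}\label{eq:super}
\E_\nu\sup_{\lambda,\lambda'}\big|\langle Y_a(\lambda),Y_b(\lambda')\rangle-q_a\delta_{ab}\lambda^\top\Gamma^{\circ q_a}\lambda'\big|\le Cn/R+o(1)n=o(1)n .
\end{equation}
For the same $\nu$, Lemma~\ref{lem:rare} gives
\begin{equation}\label{eq:few}
\E_\nu\sum_i(1-\chi_i)=o(1)n .
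\end{equation}

\emph{Step 3: interpolation.} Take $\zeta$ independent of $W$, and put
\[
u_i=\sqrt t\,\xi(h_i)+\sqrt{1-t}\,\zeta_i,\qquad H_t=\sum_i\chi_iF_i(u_i).
\]
Let $\nu_t$ have density proportional to $e^{H_t}$; this density is at most $e^{2Bn}$. Let $\lambda^a_i=\partial_aF_i(u_i)$ and $\tilde\lambda^a_i=\chi_i\lambda_i^a$. Then
\begin{align*}
2\frac d{dt}\log\E e^{H_t}&=\E_{\nu_t}\sum_{i,a}\tilde\lambda_i^a\Big(\frac{\xi_a(h_i)}{\sqrt t}-\frac{\zeta_{ia}}{\sqrt{1-t}}\Big),\\
\nabla_WH_t&=\sqrt t\sum_bY_b(\lambda^b)+\sum_iF_i(u_i)\nabla\chi(h_i)\bar x_i^\top .
\end{align*}
The last sum has norm at most $C\sqrt n/R$, by \eqref{eq:frame}. Integrating by parts in $W$ and in $\zeta$ gives
\begin{align*}
2\frac d{dt}\log\E e^{H_t}
={}&\E_{\nu_t}\sum_{i,a,b}\chi_i\,\partial_a\partial_bF_i(u_i)\Big(\frac{\nabla\xi_a(h_i)\cdot\nabla\xi_b(h_i)}{q_a}-\delta_{ab}\Big)\\
&+\E_{\nu_t}\sum_{a,b}\Big(\frac{\langle Y_a(\lambda^a),Y_b(\lambda^b)\rangle}{q_a}-\delta_{ab}\,\tilde\lambda^{a\top}\Gamma^{\circ q_a}\tilde\lambda^a\Big)+O\Big(\frac n{R\sqrt t}\Big),
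\end{align*}
where the remainder collects the terms containing $\nabla\chi$. The first line is $o(1)n$ by \eqref{eq:good}. In the second line, replacing $\tilde\lambda^a$ by $\lambda^a$ costs at most $C\sqrt n\,(\sum_i(1-\chi_i))^{1/2}$. So the expectation there is $o(1)n$, by \eqref{eq:super} and \eqref{eq:few}. Integrate over $t\in(0,1)$. Finally, remove the factors $\chi_i$ at both endpoints using \eqref{eq:cmp} and \eqref{eq:few}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Take $\Lambda=L$. Mollify each $\ell_i$ with uniform error $\eps/8$, so that its second derivatives are bounded in terms of $L$ and $\eps$. This changes each logarithm by at most $\eps n/8$. We have
\[
|\ell_i(\varphi)-\ell_i(\psi(\xi))|\le2L\min(1,|\varphi-\psi(\xi)|).
\]
By \eqref{eq:cmp} and Lemma~\ref{lem:rare}, there is $\kappa=\kappa(L,\eps)$ such that replacing $\varphi$ by $\psi(\xi)$ costs at most $\eps n/4$ whenever $\E|\varphi-\psi(\xi)|\le\kappa$. If the first two derivatives of $\psi$ are bounded by $m$, then $F_i=-\ell_i\circ\psi$ satisfies the hypothesis of Lemma~\ref{lem:ge} with some $B=B(m,L,\eps)$. Let $\eta(m)$ be given by that lemma with accuracy $\eps/4$. Apply Lemma~\ref{lem:reg} with $\kappa$ and $\eta(\cdot)$. The theorem holds with $m_0$ in place of $m$.
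\end{proof}

\subsection{Proof of Proposition~\ref{prop:mix}}

Here $P$ satisfies Assumption~\ref{a:data}, and $K$ denotes the number of clusters of $c$. Constants $C$ do not depend on $K$. Bounds written $O_*(\cdot)$ or $o(1)$, and the meaning of ``large $p$'', may depend on $K$ and on all fixed parameters, but not on $P$. Call a clustering \emph{$\gamma$-regular} if
\[
\E(x^\top Ax-\tr A\Sigma_c)^2\le\gamma^2p\,|A|^2\qquad\text{for all }A .
\]
Refinements of a $\gamma$-regular clustering are $\gamma$-regular. Part (b) below follows the iteration of the strong regularity lemma \cite{afks}.

\begin{lemma}\label{lem:clusters}
\begin{enumerate}[label=(\alph*)]
\item The eigenvalues of $\Sigma_c$ that exceed $4L^2$ have sum at most $8L^2\log(2/\rho_c)$. Hence $\|\Sigma_c\|\le8L^2\log(2/\rho_c)$ and $|\Sigma_c|^2\le4L^2p+64L^4\log^2(2/\rho_c)$.
\item Let $\gamma>0$ and $\gamma':\mathbb N\to(0,1)$. For large $p$ there are a $\gamma$-regular clustering $c$, with $K$ clusters, and a $\gamma'(K)$-regular refinement $c'$ with $\E|\Sigma_{c'}-\Sigma_c|^2\le\gamma^2p$. Their sizes are bounded in terms of $L$, $\gamma$ and $\gamma'$.
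\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Pi$ project on the corresponding eigenvectors. Let $r$ be its rank and $t=\tr\Pi\Sigma_c\ge4L^2r$. Then
\[
\rho_c\,e^{t/4L^2}\le\E e^{|\Pi x|^2/4L^2}=\E e^{z\cdot\Pi x/(\sqrt2L)}\le2\,\E e^{|\Pi z|^2/4}=2^{1+r/2}.
\]
So $t\le4L^2\log(2/\rho_c)+t/2$. The other bounds follow, using $\tr\Sigma_c=p$.

(b) We first construct a $\gamma$-regular clustering of bounded size. Define $\mathsf T:\R^{p\times p}\to L^2(P)$ by $\mathsf TA=x^\top Ax/\sqrt p$. The operator $\mathsf T\mathsf T^*$ has kernel $(x\cdot x')^2/p$, whose second moment is at most $C$. So only $r\le C/\gamma^4$ singular values of $\mathsf T$ exceed $\gamma/2$. Let $A_1,\dots,A_r$ be the corresponding orthonormal singular vectors. Each has nuclear norm at most $\sqrt p$, so $\mathsf TA_l$ has $L^4$ norm at most $C$. We can therefore round each $\mathsf TA_l$ to boundedly many values, with $L^2$ error at most $\gamma/(2\sqrt r)$. Cluster by these values and by $y$. Then $\mathsf TA$ is within $\gamma|A|$ of a function of the cluster, for every $A$. This gives regularity, because conditional expectation is the best $L^2$ approximation.

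Now let $c_0=y$. If $c_j$ has $K_j$ clusters, let $c_{j+1}$ be a $\min(\gamma,\gamma'(K_j))$-regular refinement of bounded size. Put $a_j=\E|\Sigma_{c_j}|^2$, so that $a_{j+1}-a_j=\E|\Sigma_{c_{j+1}}-\Sigma_{c_j}|^2$. By (a), $a_j\le5L^2p$ for bounded $j$ and large $p$. Hence some $1\le j\le5L^2/\gamma^2+1$ has $a_{j+1}-a_j\le\gamma^2p$. Take $c=c_j$ and $c'=c_{j+1}$.
\end{proof}

For a pair $(v,c)$ let $\Sigma^v_c=\E[vv^\top\mid c]$. The defect in Gaussian integration by parts is measured by
\[
\st(\theta,\alpha)=\E\big[\alpha(c)e^{\ii\theta\cdot v}(v-\ii\Sigma_c^v\theta)\big],\qquad
\cD_v(R)=\{\operatorname{Re}\st(\theta,\alpha):|\theta|\le R,\ \max_c|\alpha(c)|\le1\},
\]
where $\alpha$ is complex valued. The next lemma replaces the central limit hypothesis of \cite{dandi}. The set $\cD_x$ plays a role similar to that of the set of gradients in nonlinear large deviations \cite{eldan}.

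\begin{lemma}\label{lem:stein}
\begin{enumerate}[label=(\alph*)]
\item If $|\theta|+|u|\le R$, then
\[
\sum_c\rho_c\Big|\E[e^{\ii(\theta+u)\cdot v}\mid c]-\E[e^{\ii\theta\cdot v}\mid c]\,e^{-u^\top\Sigma_c^vu/2}\Big|
\le\sup_{w\in\cD_v(R)}|u\cdot w|+\sum_c\rho_c|u^\top\Sigma^v_c\theta| .
\]
\item The elements of $\cD_x(R)$ have norm at most $C(1+R)$. Given $R,r,\delta>0$, there is $\gamma>0$, independent of $K$, such that for $\gamma$-regular $c$ and large $p$ the set $\cD_x(R)$ contains an $r$-net of size at most $e^{\delta p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\theta_t=\theta+tu$ and $\sigma_c^2=u^\top\Sigma^v_cu$. Let $\phi_c(t)=\E[e^{\ii\theta_t\cdot v}\mid c]$ and $\st_c(t)=\E[e^{\ii\theta_t\cdot v}(v-\ii\Sigma_c^v\theta_t)\mid c]$. Then
\[
\frac d{dt}\Big(e^{(t^2-1)\sigma_c^2/2}\phi_c(t)\Big)=e^{(t^2-1)\sigma_c^2/2}\big(\ii u\cdot\st_c(t)-u^\top\Sigma^v_c\theta\;\phi_c(t)\big).
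\]
Integrate over $[0,1]$. For suitable phases $\alpha$ we have $\sum_c\rho_c|u\cdot\st_c(t)|=u\cdot\operatorname{Re}\st(\theta_t,\alpha)$, which gives the claim.

(b) The norm bound follows from $\|\sum_c\rho_c\Sigma_c\|\le C$. The same estimate shows that $\st(\theta,\alpha)$ is $C(1+R)$-Lipschitz in $\alpha$ for the supremum norm. So it suffices to find $r/2$-nets for $O_*(1)$ values of $\alpha$. Fix one, and drop it from the notation.

We show that $\st(\theta)$ can be recovered from a very noisy observation of $\theta$. Let $\tau=2R/\sqrt\delta$ and $Y_\theta=\theta+\tau z/\sqrt p$. Since $|x|^2=p$, integrating over $z$ gives
\[
e^{\tau^2/2}\,\E_z\st(Y_\theta)=\st(\theta)+\frac{\tau^2}p\,\E[\alpha(c)e^{\ii\theta\cdot x}\Sigma_cx]=\st(\theta)+O_*(p^{-1/2}).
\]
The Jacobian of $\st$ at any point $\theta'$ is
\[
\ii\,\E[\alpha(c)e^{\ii\theta'\cdot x}(xx^\top-\Sigma_c)]+\sum_c\rho_c\alpha(c)\,\Sigma_c\theta'\;\E[e^{\ii\theta'\cdot x}x\mid c]^\top .
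\]
By regularity, the real and imaginary parts of the first term have Frobenius norm at most $\gamma\sqrt p$. The second term has norm at most $2|\theta'|\,\E\|\Sigma_c\|^{3/2}=O_*(|\theta'|)$. The Gaussian Poincar\'e inequality now gives, uniformly in $|\theta|\le R$,
\[
\E_z\big|e^{\tau^2/2}\st(Y_\theta)-\st(\theta)\big|^2\le4e^{\tau^2}\tau^2\gamma^2+o(1).
\]
This is at most $r^2/32$ for small $\gamma$ and large $p$.

Suppose that $|\theta_j|\le R$ for $j\le J$ and that the $\st(\theta_j)$ are $r/2$-separated. The sets $G_j=\{\theta':|e^{\tau^2/2}\st(\theta')-\st(\theta_j)|<r/4\}$ are disjoint. By the Markov and Cauchy--Schwarz inequalities,
\[
\tfrac12\le\Pb(Y_{\theta_j}\in G_j)\le\Pb(Y_0\in G_j)^{1/2}\,e^{pR^2/2\tau^2}.
\]
Summing the squares over $j$ gives $J\le4e^{\delta p/4}$. A maximal separated family is the required net.
\end{proof}

The last ingredient is a standard swapping argument, in the spirit of \cite{ms}.

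\begin{lemma}\label{lem:swap}
Given $L,B,R$ and $\eps_0>0$, there are $D,T_0,C$ with the following property. Let $(v,c)$ and $(v',c)$ have $3L$-sub-Gaussian inputs and the same law of $c$. Let $k$ and $\ell_i$ be as in Proposition~\ref{prop:mix}(iii). Let $\nu$ be a probability measure on a set $\mathcal K\subseteq\R^{p\times k}$, and suppose that $\mathcal K$ and a translate $\mathcal K+S$ lie in the ball of radius $R+1$. Then
\[
\Big|\E\log\!\int\! e^{-\sum_i\ell_i(\Theta^\top v_i,c_i)}d\nu-\E\log\!\int\! e^{-\sum_i\ell_i((\Theta+S)^\top v'_i,c_i)}d\nu\Big|\le n(\eps_0+C\mathfrak d).
\]
Here $\mathfrak d$ is the supremum of $\sum_c\rho_c|\E[e^{\ii\theta\cdot v}\mid c]-\E[e^{\ii\theta'\cdot v'}\mid c]|$ over
\[
\theta=\sum_{l\le D}\Theta_lt_l,\qquad\theta'=\sum_{l\le D}(\Theta_l+S)t_l,\qquad\Theta_l\in\mathcal K,\quad\sum_l|t_l|\le T_0 .
\]
\end{lemma}

\begin{proof}
Exchange the terms of the two exponents one at a time. The $i$-th exchange costs
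\[
\E\log\big\langle e^{-\ell_i(\Theta^\top v,c)}\big\rangle_i-\E\log\big\langle e^{-\ell_i((\Theta+S)^\top v',c)}\big\rangle_i,
\]
where $\langle\cdot\rangle_i$ is a probability measure on $\mathcal K$ independent of the $i$-th sample. Approximate the logarithm uniformly on $[e^{-B},e^B]$ by a polynomial of degree $D$. It remains to compare, for fixed $\Theta_l\in\mathcal K$ and $D'\le D$, the expectations of $\prod_{l\le D'}e^{-\ell_i(u_l,c)}$ at $u_l=\Theta_l^\top v$ and at $u_l=(\Theta_l+S)^\top v'$.

This function of $u$ is bounded and Lipschitz, uniformly in $c$. Multiply it by a cutoff at a large radius; the error is small because $\E|u|$ is bounded. Then convolve it with a narrow kernel whose Fourier transform has compact support. The result has the form $\int_{\sum|t_l|\le T_0}a_c(t)e^{\ii\sum_lt_l\cdot u_l}dt$ with $|a_c|\le C$. Its two expectations differ by at most $C\mathfrak d$.
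\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
By adding unused columns, we may take $k=\lfloor B\rfloor$.

\emph{Step 1: parameters.} Choose $R\ge1$ so that $\Pb(|\Theta|>R)\le e^{-3B^2p}$. Restricting $Z$ to $|\Theta|\le R$ changes $\log Z$ by at most $1$. Take $D$ and $T_0$ from Lemma~\ref{lem:swap} with $\eps_0=\eps/(2B)$. Put $R_1=2R+1$ and $R_2=T_0(3R+2)$. From here on, $C$ depends only on $L,B,\eps$. We take $\eta$ small in terms of these, and then $\delta$ small in terms of $\eta$.

For a clustering with $K$ clusters, the \emph{profile} of $A\in\R^{p\times k}$, $|A|\le R_1$, is $(|A|^2,(\rho_cA^\top\Sigma_cA)_c)$. Profiles lie in a fixed bounded subset of $\R^{1+Kk^2}$. Divide this set into $\mathsf n(K)$ boxes of $\ell^1$ diameter at most $\eta$, and put
\[
J=\Big\lceil\frac{\delta p}{4k\,\mathsf n(K)}\Big\rceil,\qquad\gamma'(K)=\eta\sqrt{\frac\delta{4k\,\mathsf n(K)}} .
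\]
Choose $\gamma\le\min(\eps,\eta\sqrt\delta/2)$ so that Lemma~\ref{lem:stein}(b) applies with parameters $R_2$, $\eta/(2R)$ and $\delta$. Let $c$ and $c'$ be given by Lemma~\ref{lem:clusters}(b). Let $\cD_0$ be an $\eta/(2R)$-net in $\cD_x(R_2)$ of size at most $e^{\delta p}$. Call a cluster \emph{heavy} if $\rho_c\ge1/p$. The others have total mass at most $K/p$.

\emph{Step 2: two subspaces.} The \emph{type} of $M\in\R^{p\times k}$ under $v$ is the function $\Phi^v_M(c,t)=\E[e^{\ii(Mt)\cdot v}\mid c]$. We compare types using
\[
\dist(\Phi,\Phi')=\sup_{|t|\le T_0}\sum_c\rho_c|\Phi(c,t)-\Phi'(c,t)| .
\]
For $|M|\le R_1+1$, the map $t\mapsto(\rho_c\Phi_M^x(c,t))_c$ is bounded by $1$ and $C$-Lipschitz into $\ell^1$. By the Arzel\`a--Ascoli theorem there are $O_*(1)$ \emph{representatives} such that each such $M$ has a representative $M_0$ with
\[
|M_0|^2\le|M|^2+\eta,\qquad\dist(\Phi^x_M,\Phi^x_{M_0})\le\eta .
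\]
Let $\cE$ be the span of their columns, so that $\dim\cE=O_*(1)$. Let $\cV_1$ be the orthogonal complement of the span of the following:
\begin{itemize}[nosep]
\item $\cE$ and all the $\Sigma_c\cE$;
\item the eigenvectors of $\Sigma_c$ with eigenvalue above $4L^2$, for heavy $c$;
\item the eigenvectors of $\E(\Sigma_{c'}-\Sigma_c)^2$ with eigenvalue above $\eta^2$.
\end{itemize}
By Lemma~\ref{lem:clusters}, $\cV_1$ has codimension at most $\delta p/4+O_*(\log p)$.

Call a box \emph{rich} if it contains the profiles of a list of $J$ matrices in $\cV_1^k$ with pairwise orthogonal column spaces. For every other box fix a longest such list. Let $\cV$ be the subspace of $\cV_1$ orthogonal to all columns in these lists. Its codimension is at most $\delta p$. Every $A\in\cV^k$ with $|A|\le R_1$ has its profile in a rich box, since otherwise $A$ would extend the list of that box.

\emph{Step 3: the mixture.} Partition $\cE$ into $O_*(1)$ pieces, and let $j$ be the pair formed by $c$ and the piece containing $\Pi_\cE x$. Choose the pieces so that $\mu_j=\E[\Pi_\cE x\mid j]$ satisfies $\E|\Pi_\cE x-\mu_j|\le\eta$. With $z$ independent of $j$, define
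\[
g=\mu_j+S_c^{1/2}z,\qquad
S_c=\begin{cases}\Pi_\cV\Sigma_c\Pi_\cV&\text{if $c$ is heavy},\\ \Pi_\cV&\text{otherwise.}\end{cases}
\]
Since $\|S_c\|\le4L^2$, Jensen's inequality gives $\E e^{\theta\cdot g}\le2e^{5L^2|\theta|^2/2}$. For heavy $c$, the matrix $\Sigma_c-S_c$ is the sum of two terms. One has nuclear norm at most $C\log p$; the other has rank at most $2\delta p$ and operator norm at most $4L^2$. Using Lemma~\ref{lem:clusters}(a) for the remaining clusters, we get, for large $p$,
\[
\max_c|\tr S_c-p|\le C\delta p,\qquad\E|\Sigma_c-S_c|^2\le C\delta p .
\]
We have $|g|^2=|\mu_j|^2+z^\top S_cz$, with $\E|\mu_j|^4=O_*(1)$ and $\E(z^\top S_cz-\tr S_c)^4\le Cp^2$. This gives (i) for small $\delta$. Also $\E(g^\top Ag-\tr AS_c)^2=O_*(|A|^2)$, which gives (ii) for $g$. For $x$, (ii) is the regularity of $c$.

Finally, $\Sigma^g_c=S_c+\E[\mu_j\mu_j^\top\mid c]$, and integration by parts in $z$ shows that $\cD_g(R_2)\subseteq\cE$. Thus, for $u\in\cV$ and $\theta\in\cE$,
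\begin{equation}\label{eq:orth}
u\perp\cD_g(R_2),\qquad u^\top\Sigma_c^x\theta=u^\top\Sigma_c^g\theta=0,\qquad u^\top\Sigma^x_cu=u^\top\Sigma_c^gu\ \text{ for heavy }c .
\end{equation}
It remains to prove (iii). Let $(v,v')$ be either $(x,g)$ or $(g,x)$.

\emph{Step 4: both models have the same types.} We claim that for each $|M|\le R_1$ there is $M_0\in\cE^k$ with
\begin{equation}\label{eq:types}
|M_0|^2\le|M|^2+C\eta,\qquad\dist(\Phi_M^v,\Phi^{v'}_{M_0})\le C\eta .
\end{equation}
A matrix in $\cE^k$ of norm at most $R_1+1$ has types under $x$ and $g$ within $C\eta$ of each other. So for $v=x$ the representative of $M$ will do.

Let $v=g$, and put $M_\cE=\Pi_\cE M$ and $A=\Pi_\cV M$. Then $\Phi^g_M$ is within $C\eta$ of
\[
\tilde\Phi(c,t)=\Phi^x_{M_\cE}(c,t)\,e^{-(At)^\top\Sigma_cAt/2}.
\]
We produce the Gaussian factor by a random projection, as in \cite{df}. Take $A_1,\dots,A_J\in\cV_1^k$ with orthogonal column spaces and with profiles in the box of $A$. Let $z_1,\dots,z_J$ be independent standard Gaussians, and put
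\[
A'=J^{-1/2}\sum_lz_lA_l,\qquad H_t=J^{-1}\sum_l(A_lt)(A_lt)^\top .
\]
For $|t|\le T_0$, orthogonality gives $|H_t|\le C/\sqrt J$. Therefore
\begin{align*}
\E|x^\top H_tx-\tr H_t\Sigma_{c'}|&\le C\gamma'(K)\sqrt{p/J}\le C\eta,\\
\E|\tr H_t(\Sigma_{c'}-\Sigma_c)|&\le C\eta,\\
\E|\tr H_t\Sigma_c-(At)^\top\Sigma_cAt|&\le C\eta .
\end{align*}
The second line holds because $\E|w^\top(\Sigma_{c'}-\Sigma_c)w|\le\eta|w|^2$ for $w\in\cV_1$, by Cauchy--Schwarz. The third holds because the profiles share a box. Hence
\[
\E_z\Phi^x_{M_\cE+A'}(c,t)=\E\big[e^{\ii(M_\cE t)\cdot x}e^{-x^\top H_tx/2}\mid c\big]
\]
is within $C\eta$ of $\tilde\Phi$. For fixed $(c,t)$, the quantity $\rho_c\Phi^x_{M_\cE+A'}(c,t)$ is $(C/\sqrt J)$-Lipschitz in $z$, so its variance is $o(1)$. Also $|A'|^2\le|A|^2+2\eta$ with probability $1-o(1)$. Using a finite $\eta$-net in $t$, we find $z$ such that
\[
\dist(\Phi^x_{M_\cE+A'},\tilde\Phi)\le C\eta,\qquad|M_\cE+A'|^2\le|M|^2+2\eta .
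\]
The representative of $M_\cE+A'$ satisfies \eqref{eq:types}.

\emph{Step 5: decomposition of the weights.} Given $M$, let $\mathcal W(M)$ consist of $\cD_0$, the columns $\theta$ of $M$, and the vectors $\sum_c\pm\rho_c\Sigma^v_c\theta$ for all such columns and all choices of signs. If $|M|\le R_1$, these vectors have norm at most a constant $C_1$. Let $\mathcal U(M)$ be the set of $U\in\cV^k$, $|U|\le R$, whose columns $u$ satisfy $|u\cdot w|\le\eta/2$ for all $w\in\mathcal W(M)$. Define the cell
\[
\mathcal K_M=\{\Theta:|\Theta|\le R,\ |\Theta-M-U|\le\eta\text{ for some }U\in\mathcal U(M)\}.
\]
We claim that the ball of radius $R$ is covered by cells $\mathcal K_M$, $M\in\mathcal M$, with $|M|\le R_1$ and
\begin{equation}\label{eq:count}
\log\#\mathcal M\le C\delta p/\eta^2 .
\end{equation}

We argue greedily, as in \cite{fk}. Given $\Theta$, start from $U=\Pi_\cV\Theta$, and let $M$ be the point nearest to $\Theta-U$ in a fixed $\eta$-net of the ball of radius $R$ in $(\cV^\perp)^k$. This net can be taken of size at most $(3R/\eta)^{k\delta p}$. Suppose some column $u$ of $U$ and some $w\in\mathcal W(M)$ have $|u\cdot w|>\eta/2$. Move the vector $\operatorname{sign}(u\cdot w)\,\eta\,\Pi_\cV w/(2C_1^2)$ from that column of $U$ to the same column of $M$, and repeat.

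Each move preserves $M+U$ and lowers $|U|^2$ by at least $\eta^2/(4C_1^2)$. So $|M|\le R_1$ throughout, and the process stops after at most $C/\eta^2$ moves. Given the current $M$, there are $O_*(e^{\delta p})$ possible moves. Counting the possible outcomes proves \eqref{eq:count}.

\emph{Step 6: comparison.} Fix $M\in\mathcal M$ whose cell has positive prior mass. Take $M_0$ from \eqref{eq:types} and put $S=M_0-M$. For $U\in\mathcal U(M)$ we have $\langle M_0,U\rangle=0$ and $|\langle M,U\rangle|\le k\eta$. Hence
\begin{equation}\label{eq:prior}
|\Theta+S|^2\le|\Theta|^2+C\eta\qquad\text{for }\Theta\in\mathcal K_M .
\end{equation}
Apply Lemma~\ref{lem:swap} with $\nu$ the prior conditioned on $\mathcal K_M$. Up to errors of norm $C\eta$, the vectors in that lemma are
\[
\theta=Mt+u,\qquad\theta'=M_0t+u,\qquad t=\sum_lt_l,\quad u=\sum_lU_lt_l,\quad U_l\in\mathcal U(M).
\]
By the definition of $\mathcal U(M)$, we have $|u\cdot w|\le C\eta$ for all $w\in\cD_x(R_2)$, and $\sum_c\rho_c|u^\top\Sigma_c^vMt|\le C\eta$. By \eqref{eq:orth} and Lemma~\ref{lem:stein}(a), the two characteristic functions are then within $C\eta$, on average over $c$, of
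\[
\Phi_M^v(c,t)\,e^{-u^\top\Sigma_c^vu/2}\qquad\text{and}\qquad\Phi_{M_0}^{v'}(c,t)\,e^{-u^\top\Sigma_c^{v'}u/2}.
\]
By \eqref{eq:orth} and \eqref{eq:types}, these are within $C\eta$ of each other. Thus $\mathfrak d\le C\eta$.

Let $Z_M(v)$ be the contribution of $\mathcal K_M$ to $Z(v)$. By \eqref{eq:prior}, the prior density at $\Theta\in\mathcal K_M$ is at most $e^{C\eta p}$ times the density at $\Theta+S$. A change of variables therefore gives
\[
\E\log Z_M(v)\le\E\log Z(v')+(\eps/2+C\eta)p .
\]
Each $\log Z_M(v)$ has differences bounded by $2B$ in the samples. By \eqref{eq:max} with $a=0$, and by \eqref{eq:count},
\[
\E\log Z(v)\le1+\log\#\mathcal M+\E\max_M\log Z_M(v)\le\E\log Z(v')+\Big(\frac\eps2+C\eta+\frac{C\sqrt\delta}\eta\Big)p .
\]
For $\eta$ and then $\delta$ small, the last bracket is at most $\eps$. This holds for both orders of $(v,v')$, which proves (iii).
\end{proof}

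\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:glm}}

It suffices to prove both bounds with an absolute multiple of $\eps$. Mollifying $\ell$ and $\ell'$ with uniform error $\eps$ changes each log-partition function below by at most $2\eps n$. So we assume that their second derivatives are bounded in terms of $L$ and $\eps$. Steps 1--3 apply to both data models, and $v$ stands for $x$ or $g$.

\emph{Step 1: replacing the test risk by samples.} Let $r=\lceil36L^4/\eps^2\rceil$ and $n'=(1+r)n$. Draw $rn$ further samples, and replace $ns\cR_P$ by $(s/r)\sum_{i>n}\ell'(\hat y(v_i),y_i)$. For fixed weights, the difference $X$ of these two terms satisfies $\E e^{\lambda X}\le e^{\lambda^2L^2n/2r}$, by Hoeffding's lemma. Both Gibbs measures have density at most $e^{4Ln}$ with respect to the prior. Apply \eqref{eq:cmp}, then \eqref{eq:ent} with $\lambda=\sqrt r$, then Jensen's inequality in the new samples. The expected absolute change of the log-partition function is at most
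\[
(4Ln+\log2+L^2n/2)/\sqrt r\le\eps n .
\]
We are left with $n'$ samples, with loss $\ell_i=\ell$ for $i\le n$ and $\ell_i=s\ell'/r$ for $i>n$.

\emph{Step 2: replacing the network.} Choose $\Lambda=\Lambda(L,r)\ge L$ so that, for any $3L$-sub-Gaussian law, the matrix $\Gamma_0=(v_i\cdot v_j/p)_{i,j\le n'}$ satisfies $\|\Gamma_0\|\le\Lambda/2$ with probability $1-o(1)$. Let $m$ be given by Theorem~\ref{thm:net} with constant $\Lambda$ and accuracy $\eps/(1+r)$. Let $c$ and $Q$ be given by Proposition~\ref{prop:mix}, with $B=L\max(1+r,m)$ and an accuracy $\eps_1\le1/2$ to be chosen last. Each component carries the label of its cluster. Below, $C$ depends only on $L$ and $\eps$.

Let $\Omega$ be the event that both data sets satisfy $\|\Gamma_0\|\le\Lambda/2$ and $\max_i||v_i|^2/p-1|\le\eps_1$. It has probability $1-o(1)$, by (i). Its complement is negligible, because all log-partition functions are bounded by $2Ln$. On $\Omega$, the Gram matrix $\Gamma$ of the $v_i/|v_i|$ has $\|\Gamma\|\le\Lambda$. Theorem~\ref{thm:net} thus replaces every $\varphi$ by $\psi(\zeta)$, at a cost of at most $\eps n$. The function $\psi$ and the degrees are the same for both data sets.

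\emph{Step 3: simplifying the kernels.} As in the analysis of kernel random matrices \cite{elkaroui,cbg}, we compare $\Gamma^{\circ q}$ with the positive semidefinite matrices
\[
\Gamma^{(1)}=\Gamma_0,\qquad\Gamma^{(2)}=I+\big(p^{-2}\tr\Sigma_{c_i}\Sigma_{c_j}\big)_{i,j},\qquad\Gamma^{(q)}=I\quad(q\ge3).
\]
We claim that
\begin{equation}\label{eq:kernels}
\E\Big[1_\Omega\max_{q\le m}\|\Gamma^{\circ q}-\Gamma^{(q)}\|\Big]\le C\sqrt{\eps_1}+o(1).
\end{equation}
We have $\Gamma_0^{\circ q}=\mathsf D^q\Gamma^{\circ q}\mathsf D^q$ with $\mathsf D=\operatorname{diag}(|v_i|/\sqrt p)$. So on $\Omega$ we have $\|\Gamma_0^{\circ q}-\Gamma^{\circ q}\|\le C\eps_1$, and the diagonal entries of $\Gamma_0^{\circ q}$ are within $C\eps_1$ of $1$. This settles $q=1$. For $q\ge3$, the off-diagonal part of $\Gamma_0^{\circ q}$ has expected squared Frobenius norm at most $Cp^{2-q}=o(1)$.

Let $q=2$. By Lemma~\ref{lem:clusters}(a), the diagonal of $\Gamma^{(2)}-I$ has expected squared Frobenius norm $o(1)$. The off-diagonal part of $\Gamma_0^{\circ2}-\Gamma^{(2)}$ is $\Xi/p$, where $\Xi_{ii}=0$ and
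\[
\Xi_{ij}=\frac{(v_i\cdot v_j)^2}p-\frac{\tr\Sigma_{c_i}\Sigma_{c_j}}p\qquad(i\ne j).
\]
Both terms have fourth moment at most $C$; the second is a conditional expectation of $(x\cdot x')^2/p$. The integral operator with this kernel is $\mathsf X=\mathsf T\mathsf T^*-\bar{\mathsf T}\bar{\mathsf T}^*$, where $\mathsf TA=v^\top Av/\sqrt p$ and $\bar{\mathsf T}A=\tr(A\Sigma_c)/\sqrt p$. Both $\mathsf T\mathsf T^*$ and $\bar{\mathsf T}\bar{\mathsf T}^*$ have Hilbert--Schmidt norm at most $C$, and $\|\mathsf T-\bar{\mathsf T}\|\le\eps_1$ by (ii). Hence $\|\mathsf X\|\le C\eps_1$ and $\tr\mathsf X^4\le C\eps_1^2$. Separating the terms with four distinct indices,
\[
\E\|\Xi\|^4\le\E\tr\Xi^4\le n'^4\tr\mathsf X^4+Cn'^3 .
\]
This proves \eqref{eq:kernels}.

The functions $F_i=-\ell_i(\psi(\cdot),y_i)$ have first two derivatives bounded by $C$. Interpolate linearly between the covariances $\Gamma^{(q_a)}$ and $\Gamma^{\circ q_a}$. By Gaussian integration by parts, the derivative of the log-partition function is the Gibbs average of
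\[
\frac12\sum_a\sum_{i,j}\big(\Gamma^{\circ q_a}-\Gamma^{(q_a)}\big)_{ij}\big(\partial_aF_i\,\partial_aF_j+\delta_{ij}\partial_a^2F_i\big).
\]
This is at most $Cn\max_q\|\Gamma^{\circ q}-\Gamma^{(q)}\|$ in absolute value. The bound does not involve $\varphi$ or the losses.

\emph{Step 4: comparing the two GLMs.} With the covariances $\Gamma^{(q)}$, the Gaussian variables at sample $i$ can be represented as follows:
\begin{itemize}[nosep]
\item those of degree one are coordinates of $\Theta^\top v_i$;
\item those of degree two are coordinates of $b_{c_i}+e_i$;
\item those of higher degree are coordinates of $e'_i$.
\end{itemize}
Here $\Theta$ is as in Theorem~\ref{thm:glm}, and the $e_i,e_i'$ are standard Gaussian in $\R^m$. Each of the $m$ coordinates of $(b_c)_c$ is a centered Gaussian vector with covariance $(p^{-2}\tr\Sigma_c\Sigma_{\tilde c})_{c,\tilde c}$. All these variables are independent, and the law of $b$ is the same in both models. We regard $\psi$ as a function on $\R^{3m}$ that ignores the unused coordinates.

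Condition on $b$ and integrate out the $e_i,e'_i$. What remains is a partition function $Z(v)$ as in Proposition~\ref{prop:mix}, with losses
\[
(u,c)\mapsto-\log\E_{e,e'}\exp\big(-\ell_i(\psi(u,b_c+e,e'),y(c))\big).
\]
There are two such functions, one for $i\le n$ and one for $i>n$. They are bounded by $B$ and $B$-Lipschitz in $u$. Each depends only on a subset of the coordinates of $u$, and is constant in $u$ when these coordinates have norm above $m$. By the Arzel\`a--Ascoli theorem, the class of all such pairs has an $\eps_1$-net in the supremum norm whose size does not depend on $p$. On the net we use (iii) and McDiarmid's inequality. This gives
\[
\E\sup|\log Z(x)-\log Z(g)|\le C\eps_1p+o(p),
\]
where the supremum is over the whole class. The bound is uniform in $b$, so it survives integration over $b$.

Choose $\eps_1$ small and then $p$ large. The errors in Steps 2--4 are bounded by one random variable, which does not depend on $\varphi$ or on the losses and has mean at most $4\eps n$. The comparison of the two networks therefore survives integration over $\omega\sim\pi$. Together with Step 1, this proves Theorem~\ref{thm:main}.

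For Theorem~\ref{thm:glm}, take $s=0$, apply Steps 2 and 3 to $x$ only, and then apply Step 4. Give each component the bias of its cluster. The additional samples now carry zero loss, so we may average the error bound over them to obtain $\Delta$. \qed

\subsection{Proof of Corollary~\ref{cor:obs}}

(a) We have $\mathrm{err}_n=(n+1)\E f_{n+1,0}-n\E f_{n,0}$. Sum over $n$, and apply Theorem~\ref{thm:main} at $n_1$ and $n_2$.

(b) We may assume $\eps<L$. Let $F_P(\beta)$ and $F_Q(\beta)$ be the expected free energies for the loss $\beta\ell$ and $s=0$. They are concave and $L$-Lipschitz, and their derivatives are the training errors. They differ by at most $\eps$ on $[-1,1]$. For $0\le\beta\le1-t$, comparing difference quotients gives
\[
|F_P'(\beta)-F_Q'(\beta)|\le2\eps/t+F_Q'(\beta-t)-F_Q'(\beta+t).
\]
The integral over $[0,1-t]$ is at most $2\eps/t+4Lt$, and the interval $[1-t,1]$ contributes at most $2Lt$. Take $t=\sqrt{\eps/L}$.

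(c) A diagonal argument in Theorem~\ref{thm:main} gives $\eps_p\to0$ under any prescribed diverging bound on the size of $Q$. By that theorem and McDiarmid's inequality, $f_{n,s}(P)\to q(s)$ in probability for $s$ near $0$. Fix $t>0$, and choose $s>0$ so small that $q(s)-q(0)\ge s(q'(0)-t/2)$. By Markov's inequality,
\[
\big\langle1\{\cR_P\le q'(0)-t\}\big\rangle\le\exp\Big(ns\big(q'(0)-t\big)-n\big(f_{n,s}(P)-f_{n,0}(P)\big)\Big),
\]
which tends to $0$ in probability. The upper tail is handled in the same way with $s<0$. Since $|\cR_P|\le L$, the claim follows. The argument for $Q$ is identical. \qed

\end{document}
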